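# Computational limits of confidence intervals for high-dimensional precision matrix: a reduction from sparse PCA

Claude

*Autonomous unpublished manuscript*

**Abstract** For a well-conditioned $p\times p$ precision matrix with $s$-sparse columns, de-biased estimators based on $n$ observations give confidence intervals of width $n^{-1/2}+s/n$, up to logarithms. The classical matching lower bound needs $p$ to exceed $s^2$. We show that, for polynomial-time procedures, this restriction can be removed under either of two average-case hardness conjectures. Fix $\varepsilon>0$, let $2\le s\le n$, and let $p$ be at most polynomial in $n$. Assume either that sparse principal component analysis (PCA) is hard below its spectral threshold and $p\ge Cn$, with $C$ depending on $\varepsilon$ and the eigenvalue bound, or that the bipartite planted clique conjecture holds and $p\ge n\log^5n$. Then no polynomial-time procedure gives honest intervals of worst-case width $n^{-\varepsilon}(n^{-1/2}+s/n)$, even for one entry and Gaussian data. The bound already holds for matrices that differ from the identity in at most $s$ rows. On this subclass, exhaustive search attains the parametric width whenever $n\le p=O(n)$ and $s\le n^{1-c}$, so the obstruction is computational. The proof carries out the method of moment-matching priors inside a polynomial-time reduction.

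**Keywords** precision matrix; confidence intervals; de-biased; sparse PCA; planted clique; computational lower bound

The entries of a precision matrix describe conditional dependence in a Gaussian graphical model$^{[1]}$. When variables outnumber observations, a useful confidence interval for these entries must be valid, short and cheap to compute. Ref. [2] set out to achieve all three for groups of entries. Its method requires the column sparsity $s$ to be smaller than $\sqrt n/\log p$, although consistent estimation is possible up to order $n/\log p$. It is natural to ask whether any fast method can do better.

The statistical side of this question has been studied extensively. Refs. [3-4] constructed asymptotically normal estimators with a remainder of order $s\log p/n$. Refs. [2, 5] obtained simultaneous intervals by the bootstrap, and Ref. [2] showed that a range of initial estimators leave the same remainder. Ref. [3] proved that the rate $n^{-1/2}+s\log p/n$ is minimax when $p\ge s^\nu$ for some $\nu>2$, and the regression lower bound of Ref. [6] has the same restriction. For larger $s$ these arguments give only about $\sqrt p/n$. In particular, they show no polynomial cost of sparsity when $p$ is proportional to $n$. For regression without sparsity, Refs. [7-8] proved that an unknown design covariance slows estimation, using perturbations that no procedure can detect.

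Computational lower bounds by reduction were developed in Refs. [9-12]. Ref. [13] solved sparse PCA by regressing one coordinate on the others, and Ref. [14] used negative spikes to give evidence that prediction is hard under ill-conditioned designs. Closest in subject is Ref. [15], which studies separation rates and computational barriers for linear functionals with general loadings in sparse regression. To our knowledge, no matching computational lower bound was available for a single entry of a sparse, well-conditioned precision matrix when $p<s^2$.

This paper makes three contributions. First, we give an unconditional reduction: a polynomial improvement on the rate $s/n$ yields a polynomial-time algorithm for sparse PCA with constant spike strength and sparsity beyond $\sqrt n$. Second, under either conjecture in the abstract, and in the corresponding range of $p$, we conclude that de-biasing is optimal among polynomial-time methods up to a factor $n^\varepsilon$. This covers estimation, individual and simultaneous intervals and, in slightly higher dimension, tests for an edge. Third, on a subclass that contains the hard instances, we construct intervals by exhaustive search that are polynomially shorter whenever $n\le p\le s^{2-c}$ and $s\le n^{1-c}$.

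The reduction combines several earlier ideas. Moment-matching priors go back to Ref. [16] and were used for unknown covariance in Ref. [7]. The hybrid argument is from Ref. [17], and the use of one coordinate as a response is from Ref. [13]. For planted clique, Ref. [18] used noise to suppress the high-degree part of an efficient test, and Refs. [18-19] amplified weak tests. The estimator in our third result uses higher-order corrections in the manner of Refs. [7, 20].

Notations. For a vector, $\|\cdot\|_q$ is the $l_q$-norm and $\|\cdot\|_0$ counts nonzero entries. For a matrix $A$, we write $A_j$ for its $j$th column, $\|A\|_2$ for the spectral norm, $\|A\|_1=\max_j\|A_j\|_1$ and $\|A\|_{\max}=\max_{j,k}|A_{jk}|$. The set $\mathcal V(d,l)$ consists of the vectors in $\mathbb R^d$ with exactly $l$ nonzero entries, each equal to $\pm l^{-1/2}$. The matrices $W,W'$ have independent $N(0,1)$ entries. An event has overwhelming probability if its complement has probability $O(n^{-C})$ for every $C$. Constants $c,C$ may change from line to line.

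## 1 Methodology

### 1.1 Model setting

The $n\times p$ matrix $X$ has i.i.d. centered rows $X_{(i)}$ with covariance $\Sigma=\Theta^{-1}$. Our lower bounds use Gaussian rows. Our upper bounds only need, for a constant $K$,
$$\sup_{\|u\|_2\le1}\mathbb E\exp(|u^TX_{(i)}|^2/K^2)\le2. \tag{1}$$
For fixed $L>1$ define
$$\mathcal M(s)=\{\Theta=\Theta^T:\ 1/L\le\lambda_{\min}(\Theta)\le\lambda_{\max}(\Theta)\le L,\ \max_j\|\Theta_j\|_0\le s\},$$
$$\mathcal M_0(s)=\{\Theta\in\mathcal M(s):\ \Theta-I\text{ has at most }s\text{ nonzero rows}\}.$$
A lower bound over $\mathcal M_0(s)$ also holds over $\mathcal M(s)$.

**Remark 1.1** As in Refs. [3-4], we do not impose the additional bound $\|\Theta\|_1\le C$ of Ref. [2]. Under that bound CLIME$^{[21]}$ has entrywise error $O_p(\sqrt{\log p/n})$ for every $s$, so only logarithmic factors are at stake.

### 1.2 De-biased nodewise Lasso

Let $\hat\gamma_j$ minimize $\|X_j-X_{-j}\gamma\|_2^2/n+2\lambda\|\gamma\|_1$, and put
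$$\hat\tau_j^2=\|X_j-X_{-j}\hat\gamma_j\|_2^2/n+\lambda\|\hat\gamma_j\|_1.$$
The column $\hat\Theta_j$ has $j$th entry $1/\hat\tau_j^2$ and remaining entries $-\hat\gamma_j/\hat\tau_j^2$. With $\hat\Sigma=X^TX/n$, the estimator of Refs. [2, 4] is
$$\check\Theta=\hat\Theta-\hat\Theta^T(\hat\Sigma\hat\Theta-I).$$

### 1.3 Computational problems

Algorithms may be randomized. As in Refs. [11-12], real arithmetic and sampling from standard distributions have unit cost. All parameter sequences are assumed computable in polynomial time. A testing problem is *solvable* if some polynomial-time algorithm has both error probabilities tending to zero.

In the sparse PCA problem $\mathrm{SPCA}(N,d,l,\theta)$, we observe an $N\times d$ matrix $A$ and test
$$A=W\qquad\text{against}\qquad A=\sqrt\theta\,gv^T+W.$$
Here $g\sim N(0,I_N)$, $v$ is uniform on $\mathcal V(d,l)$, and $g,v,W$ are independent.

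In the bipartite planted clique problem $\mathrm{BPC}(N,d,l',l)$, we observe an $N\times d$ matrix of independent fair bits. Under the alternative, a uniformly chosen $l'\times l$ submatrix is overwritten with ones.

For Gaussian data, call $T$ a *$\delta$-estimator* of $\Theta_{jk}$ if
$$\liminf_{n\to\infty}\inf_{\Theta\in\mathcal M_0(s)}\mathbb P(|T-\Theta_{jk}|\le\delta)>1/2.$$
Given $0<\alpha<\beta<1$, a *$\delta$-test* is a test that, for all large $n$ and all $\Theta\in\mathcal M_0(s)$, rejects with probability at most $\alpha$ if $\Theta_{12}=0$ and at least $\beta$ if $|\Theta_{12}|\ge\delta$.

### 1.4 An estimator without computational constraint

Fix an integer $m\ge1$. Take $m+1$ disjoint batches of $\lfloor n/(m+1)\rfloor$ observations, with sample covariances $S_0,\dots,S_m$. Let
$$\bar\Theta\in\arg\min_{\Omega\in\mathcal M_0(s)}\ \max_{|J|\le2s}\|(\Omega^{-1}-S_0)_{JJ}\|_2. \tag{2}$$
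With $e_k$ the $k$th coordinate vector, define the $k$th column of $\tilde\Theta$ by
$$x_0=e_k,\qquad x_i=(I-S_i\bar\Theta)x_{i-1},\qquad \tilde\Theta_k=\bar\Theta\sum_{i=0}^mx_i. \tag{3}$$
Only the search in (2) is expensive.

## 2 Theoretical properties

We consider two hardness conditions. Either one suffices for our lower bound.

(A1) For every $\theta>0$ and $a\in(0,1/2)$ there is an integer $\gamma\ge2$ such that $\mathrm{SPCA}(N,\gamma N,\lceil N^{1/2+a}\rceil,\theta)$ is not solvable.

(A2) If $N\le d\le N^2$, $l'=o(\sqrt N)$ and $l=o(\sqrt d)$, then $\mathrm{BPC}(N,d,l',l)$ is not solvable.

Condition (A1) is a weak form of the usual sparse PCA conjecture, which predicts that every $\gamma>\theta^2$ works; see Ref. [22] for low-degree evidence. Condition (A2) is the bipartite planted clique conjecture of Ref. [12].

We first record the known benchmark, in the form needed here.

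**Proposition 2.1** (cf. Refs. [2-4]) Assume (1), $p\ge n$ and $s\log p/n\to0$. Take $\lambda=C_1\sqrt{\log p/n}$ with $C_1$ sufficiently large. With probability tending to one, uniformly over $\mathcal M(s)$,
$$\|\check\Theta-\Theta\|_{\max}\le C\left(\sqrt{\log p/n}+s\log p/n\right).$$

Thus simultaneous intervals of this half-width can be computed in polynomial time. The next theorem shows what an improvement would imply. It uses neither (A1) nor (A2).

**Theorem 2.1** For every $L>1$ and $\eta\in(0,1/4)$ there is a constant $\theta=\theta(L,\eta)$ with the following property. Let $n,p,s,d,l$ be functions of $N$ such that, for large $N$,
$$\begin{gathered}N/\log^2N\le n\le N<d\le n^2,\qquad d<p\le n^{O(1)},\\ n^{1/2+\eta}\le s\le n^{1-\eta},\qquad 2n^{1/2}\le l\le n^{1/2+\eta/4}.\end{gathered} \tag{4}$$
Put $\delta=n^{-\eta}s/n$. Then $\mathrm{SPCA}(N,d,l,\theta)$ is solvable if either

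(i) there is a polynomial-time $\delta$-estimator of $\Theta_{11}$ or of $\Theta_{12}$; or

(ii) there is a polynomial-time $\delta$-test, and $N\ge n\lceil4(\beta-\alpha)^{-2}\log n\rceil$.

Our main conclusion follows from this reduction.

**Theorem 2.2** Fix $L>1$, $\varepsilon>0$ and an entry $(j,k)$. Let the data be Gaussian, let $2\le s\le n$ and $p\le n^{O(1)}$, and put
$$\delta_n=n^{-\varepsilon}\left(n^{-1/2}+s/n\right).$$
Assume either (A1) and $p\ge Cn$ for a sufficiently large $C=C(L,\varepsilon)$, or (A2) and $p\ge n\log^5n$.

(A) (Estimation) There is no polynomial-time $\delta_n$-estimator of $\Theta_{jk}$.

(B) (Confidence intervals) Let $\alpha<1/2$. Every polynomial-time interval $\mathcal I$ with $\liminf_n\inf_{\mathcal M_0(s)}\mathbb P(\Theta_{jk}\in\mathcal I)\ge1-\alpha$ satisfies
$$\limsup_{n\to\infty}\sup_{\Theta\in\mathcal M_0(s)}\mathbb P(\mathrm{length}(\mathcal I)>\delta_n)\ge1/2-\alpha.$$

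(C) (Testing an edge) There is no polynomial-time $\delta_n$-test. Under (A1), this part requires $p\ge Cn\log n$, with $C$ depending also on $\alpha,\beta$.

Part (B) applies to every family of simultaneous intervals that includes the entry $(j,k)$. Under the stated conditions, no polynomial-time initial estimator, bias correction or resampling scheme can therefore improve on $n^{-1/2}+s/n$ by a factor $n^\varepsilon$.

**Remark 2.1** The regression of $X_1$ on the other variables has an $s$-sparse coefficient vector and noise variance $1/\Theta_{11}\in[1/L,L]$. Hence part (A), applied with $\varepsilon/2$, gives the same conditional lower bound for the noise variance in sparse regression with unknown well-conditioned design. The scaled Lasso$^{[23]}$ attains the rate $n^{-1/2}+s\log p/n$.

Without a limit on computation, the conclusion of Theorem 2.2 fails.

**Theorem 2.3** Assume (1), $p\ge n$ and $s\log p/n\to0$. Fix $m\ge1$ and $\alpha\in(0,1)$. For every nonempty $E\subseteq[p]\times[p]$, with probability at least $1-\alpha-o(1)$ uniformly over $\mathcal M_0(s)$,
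$$\max_{(j,k)\in E}|\tilde\Theta_{jk}-\Theta_{jk}|\le C\left\{\Big(\frac pn\Big)^{(m-1)/2}\sqrt{\frac{\log(2|E|/\alpha)}n}+\Big(\frac{s\log p}n\Big)^{(m+1)/2}\right\},$$
where $C$ depends only on $K,L,m$.

## 3 Examples

We evaluate the bounds over $\mathcal M_0(s)$ in two regimes. All values come from the theorems, not from simulation.

### 3.1 Example 1: proportional dimension

Let $s=\lfloor n^b\rfloor$ with $1/2<b<1$, and let $p=\lceil Cn\rceil$ with $C\ge1$. Choose $m$ so that $(m+1)(1-b)>1$. Theorem 2.3 gives individual intervals of width $O(n^{-1/2})$ and simultaneous intervals of width $O(\sqrt{\log p/n})$.

Now take $\varepsilon<b-1/2$ in Theorem 2.2. If (A1) holds and $C$ is large enough in terms of $b$ and $L$, neither width is attainable in polynomial time. The square-root sparsity barrier on $\mathcal M_0(s)$ is then entirely computational.

### 3.2 Example 2: polynomial dimension

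Let $p=n^{a+o(1)}\ge n\log^5n$ and $s=n^{b+o(1)}$, with $1\le a<2b<2$. Under (A1) or (A2), the optimal polynomial-time exponent of the width is $b-1$. Theorem 2.3 with $m=2$ gives the strictly smaller exponent $\max\{a/2-1,\ 3(b-1)/2\}$. Table 1 uses the best $m$.

**Table 1** Exponents $x$ in the width $n^{x+o(1)}$

| $a$ | $b$ | Optimal in polynomial time, under (A1) or (A2) | Attained by $\tilde\Theta$ |
|---|---|---|---|
| 1 | 0.6 | −0.40 | −0.50 |
| 1 | 0.9 | −0.10 | −0.50 |
| 1.2 | 0.7 | −0.30 | −0.40 |
| 1.2 | 0.9 | −0.10 | −0.20 |
| 1.5 | 0.8 | −0.20 | −0.25 |

## 4 Discussions

Under (A1) or (A2), and in the ranges of Theorem 2.2, the remainder of the de-biased estimator reflects a limit on all efficient procedures. The hard instances are Gaussian, and their condition number can be arbitrarily close to one.

The lower bound is conditional and does not determine logarithmic factors. The constant $C(L,\varepsilon)$ is large, so ratios $p/n$ slightly above one are not covered. The reduction needs a large constant spike, and we do not know whether the ordinary planted clique conjecture would suffice. Finally, Theorem 2.3 concerns $\mathcal M_0(s)$ and makes no claim about unrestricted procedures on all of $\mathcal M(s)$.

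## Appendix

### A.1 Preliminaries

For a bounded function $F$ of a matrix and $|\rho|\le1$, put
$$T_\rho F(A)=\mathbb E F(\rho A+\sqrt{1-\rho^2}\,W').$$

**Proposition A.1** (Mehler's formula). Let $F=\sum_{j\ge0}F_j$ be the decomposition into Hermite components of total degree $j$, which are orthogonal under the standard Gaussian law. Then $T_\rho F=\sum_j\rho^jF_j$.

**Proposition A.2** (Ref. [24], Reverse hypercontractivity). For nonnegative $F,G$ and $0\le\sigma\le1/2$, under the standard Gaussian law,
$$\mathbb E[G\,T_\sigma F]\ge(\mathbb E\sqrt G)^2(\mathbb E\sqrt F)^2.$$
This is Borell's bound $\|T_\sigma F\|_{L^{-1}}\ge\|F\|_{L^{1/2}}$ combined with the reverse Hölder inequality.

**Proposition A.3** (Ref. [25], Sub-Gaussian bounds). Assume (1). Fix unit vectors $u,w$, a set $J$ with $|J|\le n$, and $0<x\le n$. Each of the bounds
$$|u^T(\hat\Sigma-\Sigma)w|\le C\sqrt{x/n},\qquad\|(\hat\Sigma-\Sigma)_{JJ}\|_2\le C\sqrt{(|J|+x)/n}$$
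fails with probability at most $2e^{-x}$. Each of the bounds $\|X\|_2\le C(\sqrt n+\sqrt p)$ and $\|Xu\|_2\le C\sqrt n$ fails with probability at most $2e^{-n}$.

**Proof of Proposition 2.1** By Proposition A.3, with probability tending to one, $\|\hat\Sigma\Theta-I\|_{\max}$ and $\|\Theta(\hat\Sigma-\Sigma)\Theta\|_{\max}$ are at most $C\sqrt{\log p/n}$. The restricted eigenvalue condition of order $s$ also holds with probability tending to one$^{[26]}$.

For the population coefficients $\gamma_j$, the Lasso oracle inequality$^{[27]}$ then gives, for all $j$,
$$\|\hat\gamma_j-\gamma_j\|_1\le Cs\lambda,\qquad\|X_{-j}(\hat\gamma_j-\gamma_j)\|_2^2/n\le Cs\lambda^2.$$
Since $\|\gamma_j\|_1\le C\sqrt s$, we get $|\hat\tau_j^2-1/\Theta_{jj}|\le C\sqrt s\lambda$ and $\|\hat\Theta-\Theta\|_1\le Cs\lambda$. The optimality conditions give $\|\hat\Sigma\hat\Theta-I\|_{\max}\le C\lambda$. Substituting these bounds in
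$$\check\Theta-\Theta=-\Theta(\hat\Sigma-\Sigma)\Theta-(\Theta\hat\Sigma-I)(\hat\Theta-\Theta)-(\hat\Theta-\Theta)^T(\hat\Sigma\hat\Theta-I)$$
proves the claim. ∎

### A.2 Proof of Theorem 2.1

We build two priors from many sparse spikes and show that an accurate procedure distinguishes them. We then replace one spike by the sparse PCA instance. Moment matching makes the resulting statistic extremely small when that instance is pure noise. Throughout, $n$ is sufficiently large.

**Step 1 (Two priors).** Define the constants
$$\omega=\frac{1-1/L}2,\qquad c_0=\frac{\eta}{8\log(4e/\omega)},\qquad\theta_0=2e^{20/c_0},\qquad\theta=9\theta_0,$$
and put
$$D=\lfloor c_0\log n\rfloor,\qquad M=\lfloor(s-2)/l\rfloor,\qquad\zeta=\sqrt{\theta_0/l},\qquad\kappa=M\zeta^2.$$
By (4),
$$\tfrac12n^{3\eta/4}\le M\le\sqrt n,\qquad n^{-\eta/2}s/n\le\kappa\le\theta_0n^{-\eta},\qquad(2/\theta_0)^D\le n^{-10}. \tag{5}$$

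Lemma A.1 gives laws $\nu_0,\nu_1$ on $[-\sqrt\omega,\sqrt\omega]$ whose moments of order less than $2D$ agree. With $\mu_i=\int t^2(1+t^2)^{-1}d\nu_i(t)$, it also gives $\Delta:=\mu_1-\mu_0\ge n^{-\eta/8}$. Hence
$$\kappa\Delta/\delta\to\infty,\qquad n\kappa\Delta\to\infty. \tag{6}$$

Under prior $i\in\{0,1\}$, draw $t_1,\dots,t_M$ from $\nu_i$ and $v_1,\dots,v_M$ uniformly from $\mathcal V(d-1,l-1)$, all independently. Also draw an independent number $q$ with $|q|\le2\kappa$. Its law is the same under both priors and is chosen in Step 2.

Given these parameters, generate one observation as follows. Take independent variables
$$y,g_1,\dots,g_M\sim N(0,1),\qquad y'\sim N(0,(1+q)^{-1}),\qquad w\sim N(0,I_{d-1}),$$
and set
$$z=\sum_{a=1}^Mt_a(\zeta y+g_a)v_a+w. \tag{7}$$
The observation is $((y+y')/\sqrt2,\ (y-y')/\sqrt2,\ z)$, followed by $p-d-1$ independent standard normal coordinates.

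Given $y$, the vector $z$ has law $N(yr,\Gamma)$, where
$$r=\zeta\sum_at_av_a,\qquad\Gamma=I+\sum_at_a^2v_av_a^T.$$
The precision matrix of $(y,y',z)$ therefore has quadratic form
$$y^2+(1+q)y'^2+(z-yr)^T\Gamma^{-1}(z-yr). \tag{8}$$
Writing $Q=r^T\Gamma^{-1}r$, we obtain
$$\Theta_{11}=1+(Q+q)/2,\qquad\Theta_{12}=(Q-q)/2. \tag{9}$$
By Lemma A.2, with overwhelming probability under prior $i$,
$$\Theta\in\mathcal M_0(s)\ \text{ for every }|q|\le2\kappa,\qquad|Q-\kappa\mu_i|\le\kappa\Delta/8. \tag{10}$$
Let $\mathbb E_i$ denote expectation when the parameters are drawn from prior $i$ and $N$ observations are then generated independently.

**Step 2 (Distinguishing the priors).** We construct a polynomial-time statistic $f\in\{0,1\}$ with
$$\mathbb E_0f-\mathbb E_1f\ge1/n. \tag{11}$$

In case (i), take $q=0$. By (9), the given estimator, applied to the first $n$ observations, yields an estimate of $Q/2$. Let $f$ indicate that this estimate is below $\kappa(\mu_0+\mu_1)/4$. On the event (10), $Q/2$ lies on the correct side of this threshold by at least $3\kappa\Delta/16>\delta$. The left side of (11) is thus bounded below by a positive constant.

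In case (ii), run the test on $\lceil4(\beta-\alpha)^{-2}\log n\rceil$ disjoint batches of size $n$. Let $f$ indicate that the fraction of rejections is at most $(\alpha+\beta)/2$. By Hoeffding's inequality, for $\Theta\in\mathcal M_0(s)$, the mean of $f$ is at least $1-n^{-2}$ if $\Theta_{12}=0$, and at most $n^{-2}$ if $|\Theta_{12}|\ge\delta$.

Take $q$ uniform on $[\kappa(\mu_0-\Delta/4),\kappa(\mu_0+\Delta/4)]$. Under prior 1, (9) and (10) give $\Theta_{12}\ge\kappa\Delta/4>\delta$ with overwhelming probability. Hence $\mathbb E_1f\le2n^{-2}$.

Under prior 0, on the event (10), the range of $q$ contains $[Q-1/n,Q+1/n]$ by (6), and has length at most one. So $|Q-q|\le1/n$ with conditional probability at least $2/n$. When this happens, replacing $q$ by $Q$ gives a matrix in $\mathcal M_0(s)$ with $\Theta_{12}=0$. The replacement changes only the variance of $y'$, and the Kullback-Leibler divergence between the two samples is $O(N/n^2)=o(1)$. Therefore $\mathbb E_0f\ge(2-o(1))/n$, which proves (11).

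**Step 3 (Inserting the sparse PCA instance).** From now on $y,y',g_a$ denote the vectors of their $N$ sampled values, and $Z$ is the matrix with rows (7). We write $f(y,y',Z)$, treating the padding coordinates as internal randomness of $f$. Put
$$t_*^2=\frac{(l-1)\zeta^2}{1+\zeta^2}\ge\frac{\theta_0}2>1.$$

Given an $N\times d$ matrix $A=(A_1,A')$, where $A_1$ is the first column, and given $t\in[-1,1]$, perform the following experiment.

1. Set $y=A_1/\sqrt{1+\zeta^2}$. Draw $q$ and $y'$ as in Steps 1-2.
2. Choose $b$ uniformly from $[M]$. For $a\ne b$, draw $v_a$ and $g_a$ as in Step 1. Draw $t_a$ from $\nu_0$ if $a<b$ and from $\nu_1$ if $a>b$.
3. Form
$$H=\sum_{a\ne b}t_a(\zeta y+g_a)v_a^T,\qquad Z_t=\frac t{t_*}A'+\sqrt{1-\frac{t^2}{t_*^2}}\,W'+H.$$

Define
$$h(A)=\int\mathbb E[f(y,y',Z_t)\mid A]\ d(\nu_0-\nu_1)(t)\in[-1,1].$$
This is the difference of two probabilities, each of which can be simulated in polynomial time.

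Suppose that $A=\sqrt{\theta_0}\,gv^T+W$. Condition on the event $\mathcal F$ that the first coordinate of $v$ equals $+l^{-1/2}$. Its probability is $l/(2d)\ge n^{-2}$. On $\mathcal F$,
$$A_1=\zeta g+W_1,\qquad A'=\zeta\sqrt{l-1}\,gu^T+W_{-1},$$
where $u$ is uniform on $\mathcal V(d-1,l-1)$. The vectors
$$y=\frac{\zeta g+W_1}{\sqrt{1+\zeta^2}},\qquad g'=\frac{g-\zeta W_1}{\sqrt{1+\zeta^2}}$$
are independent standard Gaussian vectors, and $\zeta y+g'=\sqrt{1+\zeta^2}\,g$. Consequently
$$Z_t=t(\zeta y+g')u^T+H+W'',$$
where $W''$ is standard Gaussian and independent of $y,y',g',u,H$. This is exactly model (7), with $b$th spike $(t,u)$.

Let $\pi_b$ be the mean of $f$ in model (7) when the first $b$ amplitudes come from $\nu_0$ and the others from $\nu_1$. By (5) and (11),
$$\mathbb E[h(A)\mid\mathcal F]=\frac1M\sum_{b=1}^M(\pi_b-\pi_{b-1})=\frac{\mathbb E_0f-\mathbb E_1f}M\ge n^{-2}.$$
Since $h\le1$, it follows that
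$$\mathbb P\big(h(A)\ge n^{-2}/2\big)\ge\mathbb P(\mathcal F)\,n^{-2}/2\ge n^{-4}/2. \tag{12}$$

**Step 4 (The statistic under pure noise).** Suppose that $A=W$. Condition on $A_1$ and on all auxiliary randomness other than $W'$ and $t$, including the internal randomness of $f$. Then $A'$ is still standard Gaussian. The function $F(B)=f(y,y',B+H)$ takes values in $[0,1]$ and does not depend on $t$. By Proposition A.1,
$$\int T_{t/t_*}F(A')\,d(\nu_0-\nu_1)(t)=\sum_{j\ge0}\xi_jF_j(A'),\qquad \xi_j=\int(t/t_*)^j\,d(\nu_0-\nu_1)(t).$$

Moment matching gives $\xi_j=0$ for $j<2D$. For $j\ge2D$, (5) gives
$$|\xi_j|\le2(2/\theta_0)^D\le2n^{-10}.$$
By orthogonality, the sum has second moment at most $4n^{-20}$. Since $h(A)$ is its average over the auxiliary randomness, Jensen's inequality yields $\mathbb Eh(W)^2\le4n^{-20}$. Thus
$$\mathbb P\big(h(W)\ge n^{-2}/4\big)\le64n^{-16}. \tag{13}$$

**Step 5 (Conclusion).** Estimate each of the two probabilities defining $h(A)$ by $n^5$ independent runs. By Hoeffding's inequality, the resulting estimate of $h(A)$ has error at most $n^{-2}/8$, except with probability $4e^{-n/128}$.

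Let $\psi$ reject when this estimate is at least $3n^{-2}/8$. By (12), it rejects with probability at least $n^{-5}$ under the alternative of strength $\theta_0$. By (13), it rejects with probability at most $n^{-14}$ under the null. Lemma A.3 shows that $\mathrm{SPCA}(N,d,l,9\theta_0)$ is solvable. ∎

### A.3 Proof of Theorem 2.2

Decreasing $\varepsilon$ strengthens the claim, so assume $\varepsilon<1/2$ and put $\eta=\varepsilon/3$. After permuting coordinates, the entry is $(1,1)$ or $(1,2)$. Suppose that a procedure excluded by (A) or (C) exists.

First suppose that $s\le n^{1/2+\eta}$ for infinitely many $n$. Along these $n$ we have $\delta_n=o(n^{-1/2})$. Compare $I$ with the symmetric matrix obtained by adding $3\delta_n$ to the entry in question. Both belong to $\mathcal M_0(s)$, and the Kullback-Leibler divergence between their samples is $O(n\delta_n^2)\to0$. This rules out both a $\delta_n$-estimator and a $\delta_n$-test.

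Hence $s>n^{1/2+\eta}$ for all large $n$. Put $s'=\min\{s,\lfloor n^{1-\eta}\rfloor\}$. Then
$$\mathcal M_0(s')\subseteq\mathcal M_0(s),\qquad\delta_n\le2n^{-3\eta}s/n\le n^{-\eta}s'/n.$$
We apply Theorem 2.1 with $s'$ in place of $s$. Given $N$, take $n=N$ for (A), and take $n=\lfloor N/\lceil4(\beta-\alpha)^{-2}\log N\rceil\rfloor$ for (C).

Under (A1), let $\gamma$ correspond to $\theta(L,\eta)$ and $a=\eta/8$. Set $d=\gamma N$ and $l=\lceil N^{1/2+\eta/8}\rceil$. The assumed lower bound on $p$ gives $d<p$, and the other conditions in (4) hold for large $N$. Theorem 2.1 then contradicts (A1).

Under (A2), set
$$d=\lceil N\log^3N\rceil,\qquad l=\lceil\sqrt N\log^{4/3}N\rceil,\qquad l'=\lfloor\sqrt N\log^{-1/6}N\rfloor.$$
Again (4) holds. Moreover $l'=o(\sqrt N)$, $l=o(\sqrt d)$ and $l'l/(N\log N)\to\infty$. Theorem 2.1 and Lemma A.4 contradict (A2). This proves (A) and (C).

If (B) failed, the midpoint of $\mathcal I$ would be a $\delta_n$-estimator, contradicting (A). ∎

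### A.4 Proof of Theorem 2.3

The matrix $\bar\Theta^{-1}-\Sigma$ is supported on a principal block of size at most $2s$. By (2), Proposition A.3 and a union bound, with probability tending to one,
$$\|\bar\Theta^{-1}-\Sigma\|_2\le2\max_{|J|\le2s}\|(S_0-\Sigma)_{JJ}\|_2\le C\sqrt{s\log p/n}.$$
On this event $B=I-\Sigma\bar\Theta$ satisfies $\|B\|_2\le C\sqrt{s\log p/n}\le1$.

Recursion (3) reads $x_i=Bx_{i-1}+(\Sigma-S_i)\bar\Theta x_{i-1}$. Since $\bar\Theta=\Theta(I-B)$, summing gives
$$\tilde\Theta_{jk}-\Theta_{jk}=-e_j^T\Theta B^{m+1}e_k+\sum_{1\le r\le i\le m}e_j^T\bar\Theta B^{i-r}(\Sigma-S_r)\bar\Theta x_{r-1}. \tag{14}$$
The first term is at most $C(s\log p/n)^{(m+1)/2}$ in absolute value.

For a vector $u$ independent of batch $r$, the last two bounds of Proposition A.3 give $\|S_ru\|_2\le C\sqrt{p/n}\,\|u\|_2$, except with probability $Ce^{-cn}$. Since $\log p=o(n)$, with probability tending to one we have
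$$\|x_{r-1}\|_2\le C(p/n)^{(m-1)/2}\quad\text{for all }r\le m\text{ and all }k.$$

Each summand in (14) is a bilinear form of $\Sigma-S_r$ in two vectors determined by earlier batches. Apply the first bound of Proposition A.3 conditionally, with $x=\log(2m^2|E|/\alpha)$. A union bound over the at most $m^2|E|$ summands completes the proof. ∎

### A.5 Lemmas and their proofs

**Lemma A.1** Let $D\ge1$ and $0<\omega\le1$. Let $\nu_i$ be the law of $\pm\sqrt{\omega J/D}$, where the sign is fair and $J$ is Binomial$(D,1/2)$ conditioned on $J\equiv i\pmod 2$. The moments of $\nu_0$ and $\nu_1$ of order less than $2D$ agree, and
$$\int\frac{t^2}{1+t^2}\,d(\nu_1-\nu_0)(t)\ge\Big(\frac\omega{4e}\Big)^D.$$

**Proof** Odd moments vanish by symmetry. With $x=\omega/D$, every function $G$ satisfies
$$\int G(t^2)\,d(\nu_0-\nu_1)(t)=2^{1-D}\sum_{j=0}^D(-1)^j\binom DjG(jx).$$
This finite difference vanishes for polynomials of degree less than $D$.

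The integral in the lemma equals the same expression with $G(u)=(1+u)^{-1}$. By the partial fraction identity,
$$\sum_{j=0}^D(-1)^j\binom Dj\frac1{1+jx}=\frac{D!\,x^D}{\prod_{j=1}^D(1+jx)}.$$
Now use $D!\ge(D/e)^D$ and $1+jx\le2$. ∎

**Lemma A.2** In Step 1 of Section A.2, (10) holds with overwhelming probability under prior $i$.

**Proof** Let $V=(v_1,\dots,v_M)$ and $G=V^TV$, and let $J_a$ be the support of $v_a$. Given $J_a$, the variable $U_a=\sum_{b\ne a}|J_a\cap J_b|$ is a sum of independent hypergeometric variables, and
$$\mathbb EU_a\le\frac{M(l-1)^2}{d-1}\le(l-1)n^{-\eta}.$$
Sampling without replacement has no larger exponential moments than sampling with replacement$^{[28]}$, so $\mathbb Ee^{U_a}\le e^{2\mathbb EU_a}$. Therefore
$$\mathbb P\big(U_a>4(l-1)n^{-\eta}\big)\le e^{-2(l-1)n^{-\eta}}\le e^{-n^{1/4}}.$$
The diagonal of $G$ equals one, and its absolute off-diagonal row sums are at most $U_a/(l-1)$. Hence $\|G-I\|_2\le4n^{-\eta}$ with overwhelming probability.

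On this event $\|\Gamma^{-1}-I\|_2\le\omega+o(1)$ and $Q\le\|r\|_2^2\le2\kappa=o(1)$. By (8), $\|\Theta-I\|_2\le\omega+o(1)$ uniformly in $|q|\le2\kappa$, so the eigenvalues lie in $[1/L,L]$. The matrix $\Theta-I$ is supported on the first two coordinates together with $\bigcup_aJ_a$, a set of size at most $s$. Thus $\Theta\in\mathcal M_0(s)$.

Put $\mathbf t=(t_1,\dots,t_M)^T$ and $\Lambda=\mathrm{diag}(t_a^2)$. Since $V^T\Gamma^{-1}V=(G^{-1}+\Lambda)^{-1}$,
$$\frac Q\kappa=\frac1M\mathbf t^T(G^{-1}+\Lambda)^{-1}\mathbf t=\frac1M\sum_a\frac{t_a^2}{1+t_a^2}+O(n^{-\eta}).$$
By Hoeffding's inequality and (5), the average is within $n^{-\eta/4}$ of $\mu_i$, except with probability $2\exp(-n^{\eta/4})$. Both errors are $o(\Delta)$, because $\Delta\ge n^{-\eta/8}$. ∎

**Lemma A.3** Assume (4). Suppose that a polynomial-time test $\psi$ rejects with probability at most $n^{-14}$ under the null, and at least $n^{-5}$ under the alternative, of $\mathrm{SPCA}(N,d,l,\theta_0)$. Then $\mathrm{SPCA}(N,d,l,9\theta_0)$ is solvable.

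**Proof** Before applying $\psi$, multiply the input on the left by a Haar orthogonal matrix and on the right by a uniform signed permutation matrix. Both hypotheses are invariant under this operation. Write $\bar\psi(A)$ for the resulting rejection probability given $A$.

For $v\in\mathcal V(d,l)$, the quantity $\mathbb E\bar\psi(\sqrt{\theta_0}\,xv^T+W)$ depends only on $\|x\|_2$. Denote it by $R(\|x\|_2)$. The $\chi_N$ density is at most one, and it puts mass $1-O(e^{-cN})$ on $\mathcal J=[0.9\sqrt N,1.1\sqrt N]$. Hence
$$\int_{\mathcal J}R(x)\,dx\ge n^{-5}/2.$$

Let $\sigma$ be uniform on $[1/4,1/2]$ and define $U(A)=\mathbb E_\sigma T_\sigma\bar\psi(A)$. Under the null, $\mathbb EU\le n^{-14}$, so $\mathbb P(U\ge n^{-13}/2)\le2/n$.

Now let $A=3\sqrt{\theta_0}\,gv^T+W$. Condition on $(g,v)$ with $\|g\|_2\in\mathcal J$, an event of probability $1-o(1)$. Then
$$U(A)=\mathbb E_\sigma T_\sigma F_\sigma(W),\qquad F_\sigma(B)=\bar\psi(3\sigma\sqrt{\theta_0}\,gv^T+B)\in[0,1].$$
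The variable $3\sigma\|g\|_2$ has density at least $N^{-1/2}$ on all of $\mathcal J$. Thus
$$\mathbb E_\sigma\mathbb E_WF_\sigma(W)\ge n^{-5}/(2\sqrt N)\ge n^{-6}.$$

Let $\mathcal B$ be the set of $W$ for which $U(A)\le n^{-13}$. Proposition A.2, the bound $\sqrt{F_\sigma}\ge F_\sigma$ and Jensen's inequality give
$$n^{-13}\mathbb P(\mathcal B)\ge\mathbb E[1_{\mathcal B}U]\ge\mathbb P(\mathcal B)^2\,\mathbb E_\sigma(\mathbb E_WF_\sigma)^2\ge n^{-12}\mathbb P(\mathcal B)^2.$$
So $\mathbb P(\mathcal B)\le1/n$.

Finally, estimate $U(A)$ by $n^{27}$ independent runs, and reject when the estimate exceeds $3n^{-13}/4$. By Hoeffding's inequality, both error probabilities tend to zero. ∎

**Lemma A.4** Fix $\theta>0$. Suppose that $N\le d\le N^2$ and $l'l/(N\log N)\to\infty$. If $\mathrm{SPCA}(N,d,l,\theta)$ is solvable, then so is $\mathrm{BPC}(N,d,l',l)$.

**Proof** We follow the Gaussianization and rotation method of Refs. [10-11]. Let $\phi$ be the standard normal density, and put
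$$\tau=\frac1{4\sqrt{\log(Nd)}},\qquad\Lambda(x)=\min\{e^{\tau x-\tau^2/2},2\},\qquad\xi=1-\int\Lambda\phi.$$
Then
$$0\le\xi\le\mathbb P\big(N(0,1)>\tau^{-1}\log2-\tau/2\big)\le(Nd)^{-2}.$$

Replace each entry 1 by a draw from the density $f_1=\Lambda\phi/(1-\xi)$, and each entry 0 by a draw from $f_0=(2-\Lambda)\phi/(1+\xi)$. Rejection sampling with at most $N$ proposals per entry succeeds for all entries with probability tending to one.

We have $(1-\xi)f_1\le\phi(\cdot-\tau)$ and $(1-\xi)f_1+(1+\xi)f_0=2\phi$. So $f_1$ is within $\xi$ of $N(\tau,1)$, and $(f_0+f_1)/2$ is within $\xi$ of $N(0,1)$, in total variation. Up to total variation $o(1)$, the new matrix is $W$ under the null. Under the alternative, it is $W$ plus $\tau$ on the planted submatrix.

Give the columns independent random signs, and multiply on the left by a Haar orthogonal matrix. The null is unchanged. The alternative becomes
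$$A=\tau\sqrt{l'l}\,uv^T+W,$$
with $u$ uniform on the unit sphere and $v$ independently uniform on $\mathcal V(d,l)$.

Draw $\chi\sim\chi_N$ and put $\rho=\sqrt\theta\chi/(\tau\sqrt{l'l})$. By assumption, $\rho\le1$ with probability tending to one. On that event, output $\rho A+\sqrt{1-\rho^2}\,W'$. Since $\chi u\sim N(0,I_N)$, under each hypothesis the output is within total variation $o(1)$ of the corresponding sparse PCA law. ∎
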